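\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bx}{\mathbf x}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Expected shortfall under a nuisance regression]{Error distribution and
expected shortfall under a nuisance regression: optimal rates without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a linear model with $n$ observations and $p$ nuisance covariates we determine,
up to logarithms, how well the error distribution and its expected shortfall can
be estimated when no smoothness is assumed. Under the worst design the minimax
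rates are $(p/n)^{1/2}$ and $n^{-1/2}+p/n$. For a wide class of continuous
covariates, including all log-concave laws, they improve to
$n^{-1/2}+(p/n)^{3/4}$ and $n^{-1/2}+(p/n)^{5/4}$. The distribution function needs
no condition on the law of the errors, and the shortfall needs only a finite
variance. Thus about $n^{3/5}$ continuous covariates can be removed with no
first-order loss in estimating the shortfall, and the exponent is sharp. The main
tool is an averaged two-step regression quantile with a new first step.
\end{abstract}
\maketitle

\section{Introduction}

The risk of a return or of an exposure must often be assessed from data in which
it is mixed with the effects of exogenous variables. These variables may be
numerous, and the law of the quantity of interest may be skewed, heavy-tailed,
rounded or otherwise irregular. We ask how many such variables can be afforded.

A standard risk measure is the expected $\alpha$-shortfall \cite{AT}. For a
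distribution function $F$ it equals $-\Lambda_F(\alpha)/\alpha$, where
\begin{equation}\label{legendre}
\Lambda_F(\alpha)=\int_0^\alpha F^{-1}(u)\,du=\sup_{t\in\R}\{\alpha t-L_F(t)\},
\qquad L_F(t)=\int(t-z)^+dF(z);
\end{equation}
see \cite{RU} for the variational formula. We work in the model
\begin{equation}\label{model}
Y_i=\beta_0+\bx_i^\top\bbe+e_i,\qquad i=1,\ldots,n,\qquad \bbe\in\R^p,
\quad 1\le p\le n/2,
\end{equation}
with $n\ge3$. The errors are independent with a common unknown distribution
function $F$, and the covariates are nonrandom or independent of the errors. Put
$\mu_n=\beta_0+\bar\bx_n^\top\bbe$. We wish to estimate the law $F(\cdot-\mu_n)$ of
the response at the average covariate, and its integrated quantile function
$$\Theta(\alpha)=\alpha\mu_n+\Lambda_F(\alpha).$$

Jure\v ckov\'a, Schindler and Picek \cite{JSP} propose two tools for this purpose.
One is the \textit{averaged regression quantile} $\bar B_n(\alpha)$ of
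\cite{BK,JP14}, the value at $\bar\bx_n$ of the regression $\alpha$-quantile
hyperplane \cite{KB}. To describe the other, let $B_n(\cdot\,;\bb)$ be the empirical
quantile function of
\begin{equation}\label{resid}
Y_i-(\bx_i-\bar\bx_n)^\top\bb,\qquad i=1,\ldots,n.
\end{equation}
The \textit{averaged two-step regression quantile} results from inserting an
R-estimator for $\bb$, as in \cite{JP05}. Theorem 2 of \cite{JSP} states that it
agrees with $\mu_n$ plus the empirical quantile of the errors up to
$o_p(n^{-1/2})$. There $p$ is fixed, $F$ has finite Fisher information, and the
design is subject to regularity conditions.

For growing $p$ and smooth error densities, the empirical process of residuals was
studied by Portnoy \cite{Portnoy} and Mammen \cite{Mammen}, who found a bias that
is negligible only when $p^2/n\to0$. Chen and Lockhart \cite{CL} treat arbitrary
designs when $p^3\log^2p/n\to0$ and the density has a bounded derivative. He, Tan
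and Zhou \cite{HTZ} study shortfall regression with growing $p$, again under
conditions on a density. For $p$ proportional to $n$, El Karoui and Purdom
\cite{EKP} propose to deconvolve the prediction errors. Under a finite variance
alone, the Mallows distance bound for least squares residuals \cite{BF} gives the
rate $(p/n)^{1/2}$ for the shortfall. None of these works identifies the best
possible rate.

We prove that, up to powers of $\log n$, the minimax rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & worst design & continuous covariates\\ \hline
distribution function, any $F$ & $(p/n)^{1/2}$ & $n^{-1/2}+(p/n)^{3/4}$\\
shortfall, bounded variance & $n^{-1/2}+p/n$ & $n^{-1/2}+(p/n)^{5/4}$
\end{tabular}
\end{center}
The first row refers to the Kolmogorov distance, taken modulo a shift in the first
column. ``Continuous'' means conditions (C1) and (C2) of Section 3, and the law of
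the covariates need not be known. The lower bounds in the second column hold
already for normal covariates and errors with Fisher information at most 2. So
allowing atoms, gaps and singularities in $F$ does not change the exponents. The
ordinary $\bar B_n$ is far from these rates (Section 5).

The reason is that any roughness of $F$ strong enough to spoil the residuals also
reveals the slopes. We exploit this by choosing $\bb$ so that the residuals look as
independent of the covariates as possible. An exchange argument then shows that $F$
must be smooth on the scale of whatever slope error remains (Lemma \ref{key}).

Several ingredients are borrowed. Minimum distance from independence goes back to
Manski \cite{Manski}; see also \cite{BW}. Square roots of interval counts are used
for adaptive location estimation by Compton and Valiant \cite{CV}, and slope
estimation that adapts to irregular noise is studied in \cite{BBS,CS}. Lemma
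\ref{compare} is a comparison theorem in the manner of Shapiro \cite{Shapiro}. Our
bias correction adds noise and extrapolates, as in \cite{CookS}. The lower bounds
use oscillating densities, as in deconvolution \cite{Fan}, and a Hermite expansion
of a second moment, as in \cite{DKS}.

Throughout, $\|\cdot\|$ is the supremum norm and $|\cdot|$ the Euclidean norm. We
write $F_n$ for the empirical distribution function of the unobserved errors and
$s^2$ for the variance of $F$. For a random variable $\xi$, $F_\xi$ is its
distribution function and $L_\xi=L_{F_\xi}$. The variable $N$ is standard normal
and independent of everything else, with density $\varphi$ and distribution
function $\Phi$. Finally,
$$\kappa_n=\frac{p\log n}{n}.$$

\section{Behavior of the estimators under an arbitrary design}

By a half-space we mean a set $\{\mathbf z:\mathbf a^\top\mathbf z\le c\}$ or
$\{\mathbf z:\mathbf a^\top\mathbf z<c\}$, where $\mathbf a=\mathbf 0$ is allowed. A
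\textit{wedge} is an intersection of two half-spaces. For probability measures on
the same Euclidean space put
$$d(P,Q)=\sup_{A\text{ a wedge}}\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|.$$
This distance satisfies the triangle inequality, and $|P(A)-Q(A)|\le2d(P,Q)$ for
every wedge. It does not increase when one affine map is applied to both measures.
Moreover,
\begin{equation}\label{tensor}
d(P\otimes S,Q\otimes S)\le d(P,Q)
\end{equation}
for every probability measure $S$. Indeed, the sections $A_y$ of a wedge are wedges,
and $\sqrt{(P\otimes S)(A)}$ is the $L^2(S)$ norm of $y\mapsto\sqrt{P(A_y)}$.

Let $J_{\bb}$ be the empirical law of the points $(\bx_i,Y_i-\bx_i^\top\bb)$, and
let $\Pi_{\bb}$ be the uniform law on the $n^2$ points
$(\bx_i,Y_j-\bx_j^\top\bb)$. Our first step is
\begin{equation}\label{first}
\widetilde\bbe_n\in\arg\min_{\bb\in\R^p}\mathcal D_n(\bb),\qquad
\mathcal D_n(\bb)=d(J_{\bb},\Pi_{\bb}).
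\end{equation}
The criterion takes finitely many values and is semialgebraic in $\bb$ and the
data, so a measurable minimizer exists. Any such minimizer may be used. We put
$\widetilde B_n(\alpha)=B_n(\alpha;\widetilde\bbe_n)$. Its inversion
$\widetilde F_n$ is the empirical distribution function of (\ref{resid}) at
$\bb=\widetilde\bbe_n$.

In the next two lemmas the covariates are either nonrandom, or independent and
identically distributed with a finite mean. Let $P_n$ be the empirical law of the
pairs $(\bx_i,e_i)$ and let $P=\E P_n$. In both cases $P$ is a product measure with
second factor $F$.

\begin{lemma}\label{vc}
Let $\eps=8\kappa_n^{1/2}$. The event $\mathcal E=\{d(P_n,P)\le\eps\}$ has
probability at least $1-n^{-5}$.
\end{lemma}
\begin{proof}
This is the relative deviation inequality of Vapnik and Chervonenkis; see
\cite{BBL}. We recall the proof because our points need not be identically
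distributed. Let $P_n'$ be an independent copy of $P_n$. For a fixed $A$ with
$P(A)>0$,
$$\E\big(\sqrt{P_n'(A)}-\sqrt{P(A)}\big)^2\le\operatorname{Var}P_n'(A)/P(A)\le1/n,$$
and the left side vanishes if $P(A)=0$. Hence
$$\Prob\{d(P_n,P)>u+2n^{-1/2}\}\le\tfrac43\,\Prob\{d(P_n,P_n')>u\}.$$
Exchange each point with its copy at random. By Hoeffding's inequality and
$|\sqrt a-\sqrt b|\le|a-b|/\sqrt{a+b}$, a given wedge exceeds the level $u$ with
conditional probability at most $2e^{-nu^2/2}$. Wedges cut out at most
$(2n+1)^{2(p+2)}\le n^{12p}$ subsets of $2n$ points in $\R^{p+1}$. Take
$u=6\kappa_n^{1/2}$.
\end{proof}

Now hold the data fixed, draw a new pair $(\bx,e)$ from $P$, and put
\begin{equation}\label{VR}
V=(\bx-\E\bx)^\top(\widetilde\bbe_n-\bbe),\qquad R=e-V.
\end{equation}
Thus $V$ and $e$ are independent. Let $v_i$ and $R_i$ be the values of these
variables at $(\bx_i,e_i)$. The residuals (\ref{resid}) at $\widetilde\bbe_n$ are
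then $\mu_n+R_i+\bar v$. We write $\mathcal L$ for the law of a variable.

\begin{lemma}\label{indep}
On $\mathcal E$ we have
$d\big(\mathcal L(V,R),\mathcal L(V)\otimes\mathcal L(R)\big)\le6\eps$.
\end{lemma}
\begin{proof}
For every $\bb$, the law $J_{\bb}$ is an affine image of $P_n$. It is therefore
within $\eps$ of the corresponding image $J^0_{\bb}$ of $P$. So are its two
marginals, and by (\ref{tensor}) $\Pi_{\bb}$ is within $2\eps$ of the product
$\Pi^0_{\bb}$ of the marginals of $J^0_{\bb}$. Thus
$|\mathcal D_n(\bb)-d(J^0_{\bb},\Pi^0_{\bb})|\le3\eps$ for all $\bb$. Since
$J^0_{\bbe}=\Pi^0_{\bbe}$, we get $d(J^0_{\bb},\Pi^0_{\bb})\le6\eps$ at
$\bb=\widetilde\bbe_n$. It remains to apply an affine map to each factor.
\end{proof}

For the shortfall under an arbitrary design, a simple device is enough. Let
$\widehat\bbe_{LS}$ be a least squares estimator of the slopes, let $\mathbf Q_n$ be
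the empirical covariance matrix of the covariates, and put
\begin{equation}\label{penal}
\bar\Theta_n(\alpha)=\max_{\bb}\Big\{\int_0^\alpha B_n(u;\bb)\,du
-(\bb-\widehat\bbe_{LS})^\top\mathbf Q_n(\bb-\widehat\bbe_{LS})\Big\}.
\end{equation}
Without the quadratic term this would be $\int_0^\alpha\bar B_n(u)\,du$.

We shall need one maximal inequality. Let $(\xi_i,w_i)$, $i\le k$, be independent
copies of $(\xi,w)$, and let
$$h_t(\xi,w)=(t-\xi+w)^+-(t-\xi)^+=\int_0^1w\,I[\xi-uw\le t]\,du.$$
For each $u$, symmetrize, order the sample by $\xi_i-uw_i$, and apply Doob's
inequality. This gives
\begin{equation}\label{maximal}
\E\sup_t\Big|\frac1k\sum_{i=1}^kh_t(\xi_i,w_i)-\E h_t(\xi,w)\Big|
\le4\Big(\frac{\E w^2}{k}\Big)^{1/2}.
\end{equation}
The choice $\xi=\E e$, $w=\E e-e$ yields
\begin{equation}\label{oracle}
\E\sup_\alpha|\Lambda_{F_n}(\alpha)-\Lambda_F(\alpha)|\le\E\|L_{F_n}-L_F\|\le4sn^{-1/2}.
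\end{equation}

\begin{theorem}\label{T1}
Let the design be arbitrary.

\noindent (i) For every $F$, with probability at least $1-n^{-5}$,
$$\inf_{\theta\in\R}\|\widetilde F_n(\theta+\cdot)-F\|\le208\,\kappa_n^{1/2}.$$
(ii) For every $F$ with a finite variance and every $\alpha\in(0,1)$,
$$\E|\bar\Theta_n(\alpha)-\Theta(\alpha)|\le4sn^{-1/2}+(1+s^2)\,p/n.$$
\end{theorem}
\begin{proof}
We condition on the design.

(i) Work on $\mathcal E$ and let $a$ be a median of $V$. Lemma \ref{indep}, applied
to the wedge $\{v\ge a,\ r\le t\}$, gives
$$P(V\ge a)F_R(t)\ge P(V\ge a,\ e\le t+V)-12\eps\ge P(V\ge a)F(t+a)-12\eps.$$
The wedge $\{v\le a,\ r\le t\}$ gives the opposite bound, so
$\|F_R-F(a+\cdot)\|\le24\eps$. The empirical distribution function of the $R_i$ is a
shift of $\widetilde F_n$ and lies within $2\eps$ of $F_R$.

(ii) Let $\mathbf H$ be the projection on the span of the centered columns of the
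design, and let $\be=(e_1,\ldots,e_n)^\top$. The integral over $(0,\alpha)$ of the
empirical quantile function of $\mathbf z\in\R^n$ is the minimum of
$\mathbf a^\top\mathbf z/n$ over $\mathbf a\in[0,1]^n$ with $\sum a_i=n\alpha$.
Therefore
$$n\{\bar\Theta_n(\alpha)-\alpha\mu_n\}=\max_{\mathbf v=\mathbf H\mathbf v}
\Big\{\min_{\mathbf a}\mathbf a^\top(\be-\mathbf v)-|\mathbf v-\mathbf H\be|^2\Big\}.$$
Let $\mathbf a^*$ be the minimizer for $\mathbf z=\be$ determined by the ranks of
the errors, with ties broken at random. Taking $\mathbf v=\mathbf 0$ for a lower
bound and $\mathbf a=\mathbf a^*$ for an upper bound, we obtain
$$-|\mathbf H\be|^2\le n\{\bar\Theta_n(\alpha)-\alpha\mu_n-\Lambda_{F_n}(\alpha)\}
\le|\mathbf H\mathbf a^*||\mathbf H\be|+\tfrac14|\mathbf H\mathbf a^*|^2.$$
The right side is at most $|\mathbf H\be|^2+|\mathbf H\mathbf a^*|^2$. Since
$\mathbf H\mathbf 1=\mathbf 0$ and $\mathbf a^*$ is exchangeable, we have
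$\E|\mathbf H\be|^2\le s^2p$ and $\E|\mathbf H\mathbf a^*|^2\le p$. Now use
(\ref{oracle}).
\end{proof}

\section{Properties of the two-step quantile under continuous covariates}

For $K\ge3$, let $\mathcal Z_K$ be the class of random variables with mean 0,
variance 1, fourth moment at most $K$, and a density bounded by $K$. It contains
$N$. We impose the following conditions, both on the covariates only.
\begin{description}
\item[(C1)] \textit{Random sampling.} The $\bx_i$ are independent and identically
distributed, with a nonsingular covariance matrix $\boldsymbol\Sigma$.
\item[(C2)] \textit{Regular projections.} For every $\bb\ne\mathbf 0$, the variable
$\bb^\top(\bx_1-\E\bx_1)/(\bb^\top\boldsymbol\Sigma\bb)^{1/2}$ belongs to
$\mathcal Z_K$.
\end{description}
All log-concave densities satisfy (C2) with an absolute constant $K$. By \cite{RV},
(C2) also holds, with $K$ free of $p$, for nonsingular affine images of vectors
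whose coordinates are independent and lie in a fixed class $\mathcal Z_{K'}$. In
this section $c$ and $C$ denote positive constants that depend only on $K$.

\begin{lemma}\label{compare}
Let $Z,Z_1\in\mathcal Z_K$, let $Z'$ be a copy of $Z$, and let these variables and
$e\sim F$ be independent. For $\sigma>0$ put $\Delta=\|F_{e+\sigma(Z-Z')}-F\|$. Then
\begin{equation}\label{c1}
\|F_{e+\sigma Z_1}-F\|\le C\Delta.
\end{equation}
If $\E|e|<\infty$, then also
\begin{equation}\label{c2}
\|2L_{e+\sigma Z}-L_{e+\sigma Z+\sigma N}-L_F\|\le C\sigma\Delta.
\end{equation}
\end{lemma}
\begin{proof}
By scaling, let $\sigma=1$. The three functions whose norms appear in $\Delta$,
(\ref{c1}) and (\ref{c2}) are the convolutions of $dF$ with the integrable functions
$$k_0=F_{Z-Z'}-I_{[0,\infty)},\quad k_1=F_{Z_1}-I_{[0,\infty)},\quad
k_2(z)=2L_Z(z)-L_{Z+N}(z)-z^+.$$
Let $\chi,\chi_1$ be the characteristic functions of $Z,Z_1$. The Fourier transforms
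$\hat k_j(y)=\int e^{iyz}k_j(z)dz$ are
$$\hat k_0=\frac{1-|\chi|^2}{iy},\qquad \hat k_1=\frac{1-\chi_1}{iy},\qquad
\hat k_2=\frac{1-\chi\,(2-e^{-y^2/2})}{y^2}.$$
Hence $\hat k_1=(1+m_1)\hat k_0$ and $\hat k_2=m_2\hat k_0$, where
$$m_1=\frac{|\chi|^2-\chi_1}{1-|\chi|^2},\qquad
m_2=\frac{i\{1-\chi\,(2-e^{-y^2/2})\}}{y\,(1-|\chi|^2)}.$$
We claim that $m_j$ and $m_j'$ have $L^2$ norms at most $C$.

The variable $W=Z-Z'$ has a density bounded by $K$, and $\Prob(|W|\le2)\ge1/2$. For
$y\neq0$ and $0<a<1$, the set of $w\in[-2,2]$ with
$\operatorname{dist}(yw,2\pi\mathbb Z)\le a\min(|y|,1)$ has length at most $Ca$.
Taking $a$ small, we find
$$1-|\chi(y)|^2=\E(1-\cos yW)\ge c\min(y^2,1).$$
The function $1-|\chi|^2$ and the numerators of $m_1,m_2$ have four derivatives
bounded by $C$. They vanish at 0 to orders at least 2, 2 and 3, respectively. By
Taylor's formula with integral remainder, $|m_j|+|m_j'|\le C$ on $[-1,1]$. For
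$|y|\ge1$ we have
$$|m_1|+|m_1'|\le C(|\chi|+|\chi_1|+|\chi_1'|),\qquad |m_2|+|m_2'|\le C/|y|.$$
A density $f$ from $\mathcal Z_K$ satisfies $\int(1+z^2)f^2\le2K$, so Plancherel's
identity proves the claim.

By Plancherel's identity and the Cauchy--Schwarz inequality, $m_j=\hat h_j$ for a
function with $\int|h_j|\le C$. Thus $k_1=k_0+h_1*k_0$ and $k_2=h_2*k_0$ almost
everywhere. Convolving with $dF$ gives both bounds almost everywhere, and right
continuity gives them everywhere.
\end{proof}

The next lemma is the main step. Let $\sigma^2$ be the variance of the variable $V$
in (\ref{VR}), the data being held fixed.

\begin{lemma}\label{key}
Assume (C1) and (C2). On $\mathcal E$, if $\sigma>0$, then:
\begin{enumerate}
\item[(a)] $P(e\in I)\le C\eps(1+|I|/\sigma)$ for every interval $I$ of length $|I|$;
\item[(b)] for $\tau>0$, the densities of $e+\tau N$ and $R+\tau N$ are at most
$C\eps(\tau^{-1}+\sigma^{-1})$;
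\item[(c)] $\|F_R-F\|+\|F_{e+\sigma N}-F\|\le C\eps^{3/2}$;
\item[(d)] $\|2L_R-L_{R+\sigma N}-L_F\|\le C\sigma\eps^{3/2}$, provided
$\E|e|<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $Z=-V/\sigma\in\mathcal Z_K$. H\"older's inequality gives
$\E Z^+=\E Z^-\ge\frac12K^{-1/2}$. By the Paley--Zygmund inequality, the events
$\{V\ge c\sigma\}$ and $\{V\le-c\sigma\}$ have probability at least $c$. Use them in
place of $\{V\ge a\}$ and $\{V\le a\}$ in the proof of Theorem \ref{T1}(i). We obtain
$$F(t+c\sigma)-C\eps\le F_R(t)\le F(t-c\sigma)+C\eps\qquad\text{for all }t.$$
Covering $I$ by intervals of length $2c\sigma$ proves (a). The same bound holds for
$R=e-V$, by independence. Integrating over the level sets of the normal density
gives (b).

Let $V'$ be an independent copy of $V$. By Lemma \ref{indep} and (\ref{tensor}), the
law of $(V,R,V')$ is within $6\eps$ of the product of its three marginals. Consider
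the wedges
$$A=\{(v,r,v'):r+v\le t<r+v'\},\qquad A^*=\{(v,r,v'):r+v'\le t<r+v\}.$$
They are exchanged by $v\leftrightarrow v'$, so they have equal mass under the
product law. Their masses $\pi,\pi^*$ under the law of $(V,R,V')$ therefore satisfy
$|\sqrt\pi-\sqrt{\pi^*}|\le12\eps$. Since $R+V=e$,
$$\pi-\pi^*=F(t)-F_{e-V+V'}(t).$$
Both events force $|e-t|\le|V-V'|$, so $\pi,\pi^*\le C\eps$ by (a). Consequently
$$|F(t)-F_{e-V+V'}(t)|=|\sqrt\pi-\sqrt{\pi^*}|\,(\sqrt\pi+\sqrt{\pi^*})\le C\eps^{3/2}.$$
Now Lemma \ref{compare}, with $Z_1$ distributed as $Z$ and then as $N$, gives (c)
and (d).
\end{proof}

\begin{theorem}\label{T2}
Under (C1) and (C2), for every distribution function $F$,
$$\E\,\|\widetilde F_n(\mu_n+\cdot)-F_n\|\le C\kappa_n^{3/4}.$$
Hence $\E\|\widetilde F_n(\mu_n+\cdot)-F\|\le C(n^{-1/2}+\kappa_n^{3/4})$.
\end{theorem}
\begin{proof}
We may assume $\eps\le1$ and, by Lemma \ref{vc}, work on $\mathcal E$. If $\sigma=0$
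the two functions coincide, so let $\sigma>0$. Put
$\zeta=|\boldsymbol\Sigma^{-1/2}(\bar\bx_n-\E\bx)|$. Then $|\bar v|\le\sigma\zeta$ and
$\E\zeta\le(p/n)^{1/2}\le\eps$. We have
$$\widetilde F_n(\mu_n+t)-F_n(t)=P_n(R+\bar v\le t<e)-P_n(e\le t<R+\bar v).$$
Both events are wedges in $(\bx,e)$ and force $|e-t|\le|V|+|\bar v|$. By Lemma
\ref{key}(a) their $P$-probabilities are at most $C\eps(1+\zeta)$. On $\mathcal E$
every wedge satisfies $|P_n(A)-P(A)|\le2\eps\sqrt{P(A)}+\eps^2$. So the displayed
difference is within $C\eps^{3/2}(1+\zeta)$ of $F_R(t-\bar v)-F(t)$.

By Lemma \ref{key}(c), $F_R$ and $F$ are within $C\eps^{3/2}$ of $F_{e+\sigma N}$.
By (b), this last function is Lipschitz with constant $C\eps/\sigma$. Altogether,
$$\|\widetilde F_n(\mu_n+\cdot)-F_n\|\le C\eps^{3/2}+C\eps\zeta\quad\text{on }\mathcal E.$$
Take expectations. The second assertion follows from the
Dvoretzky--Kiefer--Wolfowitz inequality.
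\end{proof}

\begin{remark}
If $\delta_n$ denotes the norm in Theorem \ref{T2}, then
$$F_n^{-1}(\alpha-\delta_n)\le\widetilde B_n(\alpha)-\mu_n\le F_n^{-1}(\alpha+\delta_n),
\qquad\delta_n<\alpha<1-\delta_n.$$
This is a finite-sample counterpart of Theorem 2(i) of \cite{JSP}, valid for
growing $p$ and with no condition on $F$.
\end{remark}

We turn to the shortfall. The slope error inflates $L_R$ by an amount that can be of
order $p/n$, and we must remove it. Split the sample into blocks $I_1,I_2,I_3$ of
size $m$, where $3\le m\le n/4$, and a block $I_4$ of size $n_4=n-3m$. Compute
\begin{itemize}
\item the estimator (\ref{first}) from $I_1$, denoted $\widetilde\bbe$;
\item the least squares slopes $\widehat\bbe_2,\widehat\bbe_3$ from $I_2,I_3$;
\item the means $\bar Y_{(4)},\bar\bx_{(4)}$ and the empirical covariance matrix
$\mathbf S$ of the covariates from $I_4$.
\end{itemize}
Put
$$\hat\sigma^2=\big[(\widetilde\bbe-\widehat\bbe_2)^\top\mathbf S\,
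(\widetilde\bbe-\widehat\bbe_3)\big]^+,\qquad
r_i=\bar Y_n+Y_i-\bar Y_{(4)}-(\bx_i-\bar\bx_{(4)})^\top\widetilde\bbe.$$
With $w_\tau(z)=\E(z+\tau N)^+-z^+$, define
\begin{align*}
\widetilde L(t)&=\frac1{n_4}\sum_{i\in I_4}(t-r_i)^+
-\min\Big\{\frac1{n_4}\sum_{i\in I_4}w_{\hat\sigma}(t-r_i),\ \kappa_m^{3/8}\hat\sigma\Big\},\\
\widetilde\Theta_n(\alpha)&=\sup_t\{\alpha t-\widetilde L(t)\}.
\end{align*}
The cap in the minimum prevents overcorrection when $F$ is very rough. Neither $K$
nor $s$ has to be known.

\begin{theorem}\label{T3}
Assume (C1) and (C2), and let $F$ be any distribution function with a finite
variance. There is $c_0=c_0(K)>0$ such that, if $\kappa_m\le c_0$ and $\eta>0$, then
with probability at least $1-\eta-3m^{-5}$,
\begin{equation}\label{esbound}
\sup_{0<\alpha<1}|\widetilde\Theta_n(\alpha)-\alpha\mu_n-\Lambda_{F_n}(\alpha)|
\le C(K,\eta)\,s\Big(\kappa_m^{5/4}+\kappa_m^{5/8}m^{-1/4}+\frac{\sqrt m}{n}\Big).
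\end{equation}
In particular, for $m=\lfloor n/4\rfloor$,
$$\sup_\alpha|\widetilde\Theta_n(\alpha)-\Theta(\alpha)|
=O_p\big(s\,(n^{-1/2}+\kappa_n^{5/4})\big),$$
uniformly in $F$, in the coefficients and in the law of the covariates.
\end{theorem}
\begin{proof}
Choose coordinates in which $\E\bx=\mathbf 0$ and $\boldsymbol\Sigma=\mathbf I$. Let
$\eps=8\kappa_m^{1/2}$, and define $V,R,\sigma$ from $\widetilde\bbe$. By Lemma
\ref{vc}, with probability at least $1-3m^{-5}$ the event $\mathcal E$ holds for
$I_1$, and the empirical laws of the covariates in $I_2$ and $I_3$ are within $\eps$
of $\mathcal L(\bx)$. We condition on $I_1$ and on those covariates, and assume that
these events hold. The constants in the symbols $O_p$ below depend only on $K$ and
the probability level.

\textit{Step 1: the size of $\sigma$.} If $\sigma>0$, Chebyshev's inequality and
Lemma \ref{key}(a) give $3/4\le C\eps(1+4s/\sigma)$. For small $c_0$ we conclude that
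\begin{equation}\label{sigma}
\sigma\le Cs\kappa_m^{1/2}.
\end{equation}

\textit{Step 2: the error of $\hat\sigma$.} A slab
$\{|\bb^\top\bx-a|\le1/(8K)\}$ with $|\bb|=1$ is a wedge of probability at most
$1/4$. Its empirical mass in $I_2$ or $I_3$ is at most $(1/2+\eps)^2\le1/2$. So the
two empirical covariance matrices have all eigenvalues at least $c$. The vectors
$\widehat\bbe_j-\bbe$ are therefore independent and centered, with covariance
matrices at most $Cs^2\mathbf I/m$. It follows that
$(\widetilde\bbe-\widehat\bbe_2)^\top(\widetilde\bbe-\widehat\bbe_3)$ has mean
$\sigma^2$ and variance at most
$$C(\sigma^2s^2/m+s^4p/m^2)\le Cs^4\kappa_m/m.$$
Also $|\widetilde\bbe-\widehat\bbe_j|=O_p(s\kappa_m^{1/2})$. By (C2),
$\E|\mathbf a^\top(\mathbf S-\mathbf I)\bb|\le Cn^{-1/2}$ for fixed unit vectors
$\mathbf a,\bb$, and $\mathbf S$ is independent of the first three blocks. Hence
\begin{equation}\label{Gamma}
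\Gamma:=|\hat\sigma^2-\sigma^2|=O_p\big(s^2(\kappa_m/m)^{1/2}\big).
\end{equation}
Since $1/m\le\kappa_m$, this also gives $\hat\sigma=O_p(s\kappa_m^{1/2})$.

\textit{Step 3: the correction.} Put
$b_\tau(t)=\E w_\tau(t-R)=L_{R+\tau N}(t)-L_R(t)$. We claim that
\begin{equation}\label{cap}
\|\min\{b_{\hat\sigma},\kappa_m^{3/8}\hat\sigma\}-b_\sigma\|\le2\kappa_m^{3/8}\Gamma^{1/2}.
\end{equation}
This is clear if $\sigma=0$. Otherwise note that $b_0=0$ and that
$\partial_\tau b_\tau$ is $\tau$ times the density of $R+\tau N$. By Lemma
\ref{key}(b), for small $c_0$,
$$0\le\partial_\tau b_\tau\le C\eps\le\kappa_m^{3/8},\qquad0<\tau\le2\sigma.$$
If $\hat\sigma\le2\sigma$, the cap is inactive and the left side of (\ref{cap}) is at
most $\kappa_m^{3/8}|\hat\sigma-\sigma|\le\kappa_m^{3/8}\Gamma^{1/2}$. If
$\hat\sigma>2\sigma$, both terms lie in $[0,\kappa_m^{3/8}\hat\sigma]$ and
$\hat\sigma\le2\Gamma^{1/2}$. This proves (\ref{cap}).

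\textit{Step 4: the sampling errors.} For $i\in I_4$ we have $r_i=\mu_n+\theta+R_i$,
where
$$\theta=\bar e_n-\bar e_{(4)}+\bar v_{(4)}=O_p(s\sqrt m/n+\sigma n^{-1/2}).$$
Replacing $r_i$ by $R_i$ lowers $\widetilde\Theta_n(\alpha)$ by exactly
$\alpha(\mu_n+\theta)$. By (\ref{legendre}) it suffices to bound
$\|\widetilde L-L_{F_n}\|$ after this replacement.

Let $F_{(4)}$ be the empirical distribution function of the errors in $I_4$.
Inequality (\ref{maximal}) with $(\xi,w)=(e,V)$ gives, uniformly in $t$,
$$\frac1{n_4}\sum_{i\in I_4}(t-R_i)^+=L_{F_{(4)}}(t)+L_R(t)-L_F(t)+O_p(\sigma n^{-1/2}).$$
Applying (\ref{oracle}) to $I_4$ and to its complement, which has weight $3m/n$,
gives $\|L_{F_{(4)}}-L_{F_n}\|=O_p(s\sqrt m/n)$. The function $w_\tau$ has total
variation $2\tau\varphi(0)\le\tau$. Integration by parts and the
Dvoretzky--Kiefer--Wolfowitz inequality therefore give
$$\sup_t\Big|\frac1{n_4}\sum_{i\in I_4}w_{\hat\sigma}(t-R_i)-b_{\hat\sigma}(t)\Big|
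=\hat\sigma\,O_p(n^{-1/2}).$$
Combining these bounds with (\ref{cap}), we get
$$\|\widetilde L-L_{F_n}\|\le\|L_R-b_\sigma-L_F\|+2\kappa_m^{3/8}\Gamma^{1/2}
+O_p\big(s\sqrt m/n+s(\kappa_m/n)^{1/2}\big).$$
The first term vanishes if $\sigma=0$. Otherwise it is at most $Cs\kappa_m^{5/4}$, by
Lemma \ref{key}(d) and (\ref{sigma}). The second is $O_p(s\kappa_m^{5/8}m^{-1/4})$ by
(\ref{Gamma}). Since $(\kappa_m/n)^{1/2}\le\kappa_m^{5/8}m^{-1/4}$, this proves
(\ref{esbound}). The last assertion follows from (\ref{oracle}) and
$2\kappa_m^{5/8}m^{-1/4}\le\kappa_m^{5/4}+m^{-1/2}$.
\end{proof}

When $\kappa_{\lfloor n/4\rfloor}>c_0$ and the variance is bounded, Theorem
\ref{T1}(ii) already gives the rate $n^{-1/2}+\kappa_n^{5/4}$. Thus the upper bounds
cover all $p$.

\begin{corollary}\label{cor}
Assume (C1) and (C2) with $K$ fixed.

\noindent (i) If $p\log n=o(n^{1/3})$, then
$n^{1/2}\|\widetilde F_n(\mu_n+\cdot)-F_n\|=o_p(1)$ uniformly over all $F$. The usual
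Kolmogorov band around $\widetilde F_n$ is thus asymptotically valid.

\noindent (ii) If $p\log n=o(n^{3/5})$, then for a choice of $m$ depending only on
$n$ and $p$,
$$n^{1/2}\sup_\alpha|\widetilde\Theta_n(\alpha)-\alpha\mu_n-\Lambda_{F_n}(\alpha)|=o_p(1),$$
uniformly over all $F$ with variance below a given bound.
\end{corollary}
\begin{proof}
Part (i) follows from Theorem \ref{T2}. In (ii), $a_n=n^{1/2}\kappa_n^{5/4}\to0$. Take
$m=\lceil na_n^{1/2}\rceil$. Then $m\to\infty$, $\kappa_m\to0$, and $n^{1/2}$ times
the bracket in (\ref{esbound}) is $O(a_n^{3/8}+a_n^{1/16}+a_n^{1/4})$.
\end{proof}

\section{Optimality of the rates}

Let $\mathbf X$ be the matrix with rows $\bx_i^\top$, and let $\mathbf M$ be the
projection on the orthogonal complement of $\mathbf 1$ and the columns of
$\mathbf X$. We first measure how much information normal covariates destroy. Let
$\mathcal H_k$ be the span of the Hermite polynomials of total degree $k$ in $n$
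variables, and let $\|\cdot\|_2$ be the $L^2$ norm under the standard normal law.

\begin{lemma}\label{hermite}
Let the entries of $\mathbf X$ and $\be$ be independent and standard normal. For
$T\in\mathcal H_k$, $k\ge1$,
$$\E\big(\E\{T(\be)\mid\mathbf X,\mathbf M\be\}\big)^2
\le\exp\Big\{-\frac p5\min\Big(\frac kn,1\Big)\Big\}\|T\|_2^2.$$
\end{lemma}
\begin{proof}
For a unit vector $\vartheta$, let $E_\vartheta$ be the operator that integrates out
the component of $\be$ along $\vartheta$. It maps $\mathcal H_k$ into itself. The
normalized columns $\vartheta_1,\ldots,\vartheta_p$ of $\mathbf X$ are independent
and uniform on the sphere, and $\mathbf M\vartheta_j=\mathbf 0$. By the tower
property, the conditional expectation in the lemma is unchanged if $T$ is replaced
by $E_{\vartheta_p}\cdots E_{\vartheta_1}T$. It therefore suffices to show, for
uniform $\vartheta$ and $\|T\|_2=1$, that
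\begin{equation}\label{onestep}
\E\|E_\vartheta T\|_2^2\le1-\frac{k}{2n+3k}.
\end{equation}
Decompose $T$ according to its Hermite degree in the direction $\vartheta$. The
squared norms of the components define the conditional law of an integer variable
$D$, with
$$\Prob(D=0\mid\vartheta)=\|E_\vartheta T\|_2^2,\quad
\E(D\mid\vartheta)=\|\partial_\vartheta T\|_2^2,\quad
\E(D^2-D\mid\vartheta)=\|\partial_\vartheta^2T\|_2^2.$$
We have $\sum_i\|\partial_iT\|_2^2=k$ and
$\sum_{i,j}\|\partial_i\partial_jT\|_2^2=k(k-1)$. Averaging over $\vartheta$ gives
$$\E D=\frac kn,\qquad
\E(D^2-D)=\frac{2k(k-1)+\|\sum_i\partial_i^2T\|_2^2}{n(n+2)}.$$
Write $T=\sum_\nu c_\nu h_\nu$ in the orthonormal Hermite basis, and let $\nu^i$ be
the multi-index $\nu$ with its $i$-th entry raised by 2. Summing over $\nu$ of total
degree $k-2$ and using the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\Big\|\sum_i\partial_i^2T\Big\|_2^2
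&=\sum_\nu\Big(\sum_i\sqrt{(\nu_i+1)(\nu_i+2)}\,c_{\nu^i}\Big)^2\\
&\le(n+k)\sum_\nu\sum_i(\nu_i+2)c_{\nu^i}^2\le(n+k)k.
\end{align*}
Thus $\E D^2\le(k/n)(2+3k/n)$. The inequality $\Prob(D\ge1)\ge(\E D)^2/\E D^2$ gives
(\ref{onestep}).
\end{proof}

\begin{theorem}\label{T4}
Fix $\alpha\in(0,1)$ and put $\lambda_n=p/(n\log n)$. Consider either
\begin{enumerate}
\item[(a)] the one-way layout with $p+1$ groups whose sizes differ by at most one,
and put $\gamma=1/2$; or
\item[(b)] independent $N(\mathbf 0,\mathbf I_p)$ covariates, and put $\gamma=3/4$.
\end{enumerate}
There are $c>0$ and $n_0$, depending only on $\alpha$, such that for $n\ge n_0$,
$1\le p\le n/2$, and any estimators $\widehat F$ and $\widehat\Theta$,
\begin{align*}
\sup\Prob\Big\{\inf_\theta\|\widehat F(\theta+\cdot)-F\|
\ge c\,(n^{-1/2}+\lambda_n^{\gamma})\Big\}&\ge\tfrac14,\\
\sup\Prob\Big\{|\widehat\Theta-\Theta(\alpha)|
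\ge c\,(n^{-1/2}+\lambda_n^{\gamma+1/2})\Big\}&\ge\tfrac14.
\end{align*}
The suprema are over $\beta_0,\bbe$ and over $F$ with a smooth density at most
$3\varphi$. In case (b) one may also require the Fisher information of $F$ to be at
most 2.
\end{theorem}
\begin{proof}
Constants may depend on $\alpha$, and all estimates are uniform in $p$. It suffices
to obtain each of the two terms of a rate separately. The terms $n^{-1/2}$ come from
the usual two-point argument with normal errors and $\bbe=\mathbf 0$. For the
distribution function use the scales $1$ and $1-cn^{-1/2}$, and for $\Theta$ the
intercepts $0$ and $cn^{-1/2}$.

\textit{Reduction.} We shall construct admissible $F_0,F_1$ with means $O(1/n)$ such
that the two laws of $(\mathbf X,\mathbf M\be)$ have total variation distance
$o(1)$, while
\begin{equation}\label{sep}
\inf_\theta\|F_1(\theta+\cdot)-F_0\|\ge c\lambda_n^\gamma,\qquad
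\Lambda_{F_1}(\alpha)-\Lambda_{F_0}(\alpha)\ge c\lambda_n^{\gamma+1/2}.
\end{equation}
To see that this suffices, give $(\beta_0,\bbe)$ the prior
$N(\mathbf 0,\tau^2\mathbf I)$. Given $\mathbf X$ and $\be$, a shift by
$(\mathbf I-\mathbf M)\be$ changes the law of $\beta_0\mathbf 1+\mathbf X\bbe$ by an
amount that tends to 0 in total variation as $\tau\to\infty$. So for large $n$ and
then large $\tau$, the two marginal laws of the data are within $0.1$ of each other.
Every test errs with probability at least $0.45$ under one of them.

With (\ref{sep}) this proves the first assertion. For the second, note that
$\Theta(\alpha)-\alpha\bar Y_n=\Lambda_F(\alpha)-\alpha\bar e_n$ and
$\Prob(|\bar e_n|>10n^{-1/2})\le0.04$. Write the second difference in (\ref{sep}) as
$4\delta$. If $\delta\ge10n^{-1/2}$, the test based on
$\widehat\Theta-\alpha\bar Y_n$ shows that $\widehat\Theta$ errs by at least $\delta$
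with probability at least $0.41$. Otherwise the term $n^{-1/2}$ already gives the
assertion.

\textit{Form of the densities.} Put $q=\Phi^{-1}(\alpha)$ and
$\omega^2=40/\lambda_n$, so that $\omega^2\ge80\log n$. We use densities
$$f=\varphi\,(1+u'')/z_u,\qquad z_u=1+\int u''\varphi,$$
where $|u''|\le1$ and $u''$ is the Fourier transform of a signed or complex measure
of total variation $O(1)$, supported on $\omega\le|y|\le2\omega$. Then $z_u-1$ and the
mean $\int u'''\varphi/z_u$ are $O(\omega e^{-\omega^2/2})$, which is negligible in
what follows. If $U$ is a bounded primitive of $u$, integration by parts gives
\begin{equation}\label{parts}
F(t)=\Phi(t)+\varphi(t)u'(t)+O(\|u\|),\qquad
L_F(q)=L_\Phi(q)+\varphi(q)u(q)+O(\|U\|).
\end{equation}

\textit{Case (a).} Take $u(z)=-\omega^{-2}\cos\omega(z-q)$ for $F_1$, and $-u$ for
$F_0$. Consider a group of size $l\le2n/p$. Under standard normal errors, its mean
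$\xi\sim N(0,1/l)$ is independent of its residuals $r_1,\ldots,r_l$. Relative to
this case, the residuals have the densities
$$z_{\pm u}^{-l}\,\E_\xi\prod_{i=1}^l\{1\pm\cos\omega(r_i+\xi-q)\}.$$
By its Fourier series, the density of $\omega\xi$ modulo $2\pi$ is uniform up to a
factor $1+O(e^{-\omega^2/(2l)})=1+O(n^{-10})$. The integrand is nonnegative, and a
uniform phase gives the same integral for both signs. Multiplying over the groups,
we see that the two densities of $\mathbf M\be$ agree up to a factor $1+O(n^{-9})$.

By (\ref{parts}), $F_1$ and $F_0$ equal
$\Phi(t)\pm\omega^{-1}\varphi(t)\sin\omega(t-q)+O(\omega^{-2})$. Suppose that
$\ell=\|F_1(\theta+\cdot)-F_0\|\le\omega^{-1}$. Averaging the difference over
$t\in[q,q+2\pi/\omega]$ removes the sines up to $O(\omega^{-2})$ and shows that
$|\theta|\le C(\ell+\omega^{-2})$. On the other hand,
$c\omega^{-1}\le\|F_1-F_0\|\le\ell+C|\theta|$. Hence $\ell\ge c\omega^{-1}$.

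Next, (\ref{legendre}) and (\ref{parts}) give
$$\Lambda_{F_1}(\alpha)\ge\alpha q-L_{F_1}(q)
=\Lambda_\Phi(\alpha)+\varphi(q)\omega^{-2}+O(\omega^{-3}).$$
We have $F_0(q)=\alpha+O(\omega^{-2})$ and $q_0:=F_0^{-1}(\alpha)=q+O(\omega^{-1})$.
By concavity of $\alpha t-L_{F_0}(t)$,
\begin{align*}
\Lambda_{F_0}(\alpha)&\le\alpha q-L_{F_0}(q)+(\alpha-F_0(q))(q_0-q)\\
&=\Lambda_\Phi(\alpha)-\varphi(q)\omega^{-2}+O(\omega^{-3}).
\end{align*}
This proves (\ref{sep}) in case (a).

\textit{Case (b).} Fix a real even Schwartz function $\psi$ with $\psi(0)=-1$ whose
Fourier transform is supported on $1\le|y|\le2$. Let $F_0=\Phi$, and let $F_1$
correspond to
$$u(z)=a\,\omega^{-5/2}\psi(\omega(z-q)).$$
Then $\|u''\|=o(1)$ and $\int(u''')^2\varphi\le Ca^2$. For a small fixed $a>0$, the
Fisher information of $F_1$ is therefore at most 2.

Write its density as $\varphi(1+g)$, and let $g_k$, $k\ge1$, be the orthonormal
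Hermite coefficients of $g$. Expand $\prod_i(1+g(e_i))=1+\sum_{k\ge1}T_k$ with
$T_k\in\mathcal H_k$. For $0\le\varrho\le1$,
$$\sum_k\varrho^k\|T_k\|_2^2=\Big(1+\sum_k\varrho^kg_k^2\Big)^n-1.$$
The likelihood ratio $\mathcal R$ of $(\mathbf X,\mathbf M\be)$ is the conditional
expectation of this product under $F_0$. For fixed $\mathbf X$, conditioning on
$\mathbf M\be$ preserves each of the orthogonal spaces $\mathcal H_k$. Put
$\varrho=e^{-p/(5n)}$. The factor in Lemma \ref{hermite} is at most
$e^{-p/5}+\varrho^k$, so
\begin{equation}\label{second}
\E_0(\mathcal R-1)^2\le e^{-p/5}\big(e^{n\|g\|_2^2}-1\big)
+\exp\Big(n\sum_k\varrho^kg_k^2\Big)-1.
\end{equation}
Here $n\|g\|_2^2\le Cn\omega^{-2}\le Cp/\log n$. The first term is thus at most
$Cpe^{-p/10}/\log n=o(1)$. Since $1-\varrho\ge p/(10n)$, Mehler's formula gives
$$\sum_k\varrho^kg_k^2\le C\sup_z\big|\E u''(z+\sqrt{1-\varrho}\,N)\big|^2
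\le Ce^{-(1-\varrho)\omega^2}\le Cn^{-4}.$$
So (\ref{second}) tends to 0, and so does the total variation distance.

It remains to verify (\ref{sep}). Suppose that
$\ell=\|F_1-\Phi(\cdot-\theta)\|\le\omega^{-3/2}$. Since $u'(q)=0$, formula
(\ref{parts}) at $t=q$ gives $|\theta|\le C(\ell+\omega^{-5/2})$. At
$t=q+z_0/\omega$, where $\psi'(z_0)\ne0$, it gives
$c\omega^{-3/2}\le\ell+|\theta|$. Hence $\ell\ge c\omega^{-3/2}$. Finally,
$$\Lambda_{F_1}(\alpha)-\Lambda_\Phi(\alpha)\ge L_\Phi(q)-L_{F_1}(q)
=a\varphi(q)\omega^{-5/2}+O(\omega^{-7/2}).\qedhere$$
\end{proof}

\begin{remark}
The leverages of the one-way layout are all of order $p/n$. Small leverages are thus
not enough for Theorems \ref{T2} and \ref{T3}. In that design each group can be
shifted by a period of an oscillating density without disturbing the oscillation.
Condition (C2) excludes such shifts.
\end{remark}

\section{Computation and an illustration}

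The estimator $\bar\Theta_n$ solves a convex quadratic program. Given the first step,
$\widetilde B_n$ requires only sorting, and $\widetilde\Theta_n$ requires two least
squares fits and a one-dimensional maximization. The first step (\ref{first}) is a
nonconvex semialgebraic problem. We do not know an algorithm for it whose cost is
polynomial in $p$, so Theorems \ref{T2} and \ref{T3} concern statistical accuracy
only.

The following example shows that $\bar B_n$ itself does not attain the rates above.
Let $\rho_\alpha(z)=\alpha z+(-z)^+$. The minimum of the regression quantile criterion
$n^{-1}\sum\rho_\alpha(Y_i-b_0-\bx_i^\top\bb)$ vanishes at $\alpha=0$ and has
derivative $\bar Y_n-\bar B_n(\alpha)$ between breakpoints. Hence
$$\int_0^{1/2}\bar B_n(u)\,du=\frac{\bar Y_n}2
-\frac1{2n}\min_{b_0,\bb}\sum_{i=1}^n|Y_i-b_0-\bx_i^\top\bb|.$$
Let $e_i=\pm1$ with equal probabilities, so that $\Theta(1/2)=(\mu_n-1)/2$. With
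$\mathbf H$ as in Section 2, the fitted error
$\mathbf v=\mathbf H\be/\max_i|(\mathbf H\be)_i|$ gives
$\sum|e_i-v_i|=n-\be^\top\mathbf v$. Therefore
$$\int_0^{1/2}\bar B_n(u)\,du-\Theta(1/2)\ge\frac{\bar e_n}2
+\frac{|\mathbf H\be|^2}{2n\max_i|(\mathbf H\be)_i|}.$$
Suppose that $p/\log n\to\infty$, that $\mathbf H$ has rank $p$, and that its largest
diagonal entry is $O_p(p/n)$. This holds for both designs of Theorem \ref{T4}. Then
$|\mathbf H\be|^2=p(1+o_p(1))$, and Hoeffding's inequality gives
$\max_i|(\mathbf H\be)_i|=O_p(\kappa_n^{1/2})$. The error is thus at least of order
$\{p/(n\log n)\}^{1/2}$, and it understates the risk. In the worst case over $F$,
the averaged regression quantile loses the root-$n$ rate as soon as
$p/\log n\to\infty$.

\section{Conclusion}

Up to logarithms, the expected shortfall of an arbitrary error law with bounded
variance can be estimated at the root-$n$ rate in the presence of $n^{1/2}$ arbitrary
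covariates, or of $n^{3/5}$ continuous ones. The whole distribution function, with no
assumption on it, tolerates $n^{1/3}$ continuous covariates. None of these exponents
can be raised. The two-step scheme attains the rates for continuous covariates once
its first step is replaced by (\ref{first}) and, for the shortfall, its bias is
corrected. The exact logarithmic factors remain open, as does the question whether
these rates can be attained in polynomial time.

\end{document}
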